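# Vector Implicit Complementarity Problems with a Condensing or Nonexpansive Inner Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fu and Wang stated existence theorems for vector implicit complementarity problems with a variable ordering, assuming a reflexive space, a Galerkin cone and a strongly continuous operator. We remove these three assumptions. Weakly efficient and strong solutions are obtained on any closed convex cone of any Banach space for pointwise continuous operators. We keep sign and closedness conditions of the same kind as theirs, and require the inner mapping and the mapping in the coercivity condition to be condensing. The last requirement cannot be omitted: with the ordering closed only in norm, both Galerkin cone theorems of Fu and Wang are false. For a nonexpansive inner mapping in a uniformly convex and uniformly smooth space, the continuity, sign and closedness conditions alone guarantee a weakly efficient solution exactly when its fixed point set is nonempty and compact.

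**Keywords:** vector implicit complementarity problem; variable ordering; condensing mapping; nonexpansive mapping; Galerkin cone

**MR(2020) Subject Classification:** 90C33; 49J40; 47H08; 47H10

## 0 Introduction

In what follows, $X$ and $Y\ne\{0\}$ are real Banach spaces and $K\subseteq X$ is a closed convex cone. For each $x\in K$, $C(x)\subseteq Y$ is a pointed closed convex cone with nonempty interior, and $W(x)=Y\setminus(-\operatorname{int}C(x))$. We are given an operator $T:K\to L(X,Y)$ and an inner mapping $g:K\to K$, and we write $\langle T(x),u\rangle$ for $T(x)u$. For $r>0$, put
$$D_r=\{x\in K:\|x\|\le r\},\qquad S_r=\{x\in K:\|x\|=r\}.$$

The weak and the strong vector implicit complementarity problems ask for $x\in K$ such that, respectively,

(WVICP) $\quad\langle T(x),g(x)\rangle\notin\operatorname{int}C(x)$ and $\langle T(x),y\rangle\notin-\operatorname{int}C(x),\ \forall y\in K$;

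(SVICP) $\quad\langle T(x),g(x)\rangle=0$ and $\langle T(x),y\rangle\in C(x),\ \forall y\in K$.

The associated vector variational inequalities are

(WVVI) $\quad\langle T(x),y-g(x)\rangle\notin-\operatorname{int}C(x),\ \forall y\in K$;

(SVVI) $\quad\langle T(x),y-g(x)\rangle\in C(x),\ \forall y\in K$.

For $Y=\mathbb R$ and $C(x)=[0,\infty)$, both complementarity problems become the scalar problem treated on Galerkin cones by Isac and Goeleven [7]. Fu and Wang [4] carried their method over to variable orderings. Their main result [4, Theorem 4.2] asserts that (WVICP) is solvable on a Galerkin cone $K(K_n)$ of a reflexive space under the following hypotheses:

(H1) $T$ and $g$ are strongly continuous;

(H2) $\langle T(x),x-g(x)\rangle\in C(x)$ for all $x\in K$;

(H3) $W$ is closed;

(H4) there is $r>0$ such that, for all large $n$ and all $x\in K_n$ with $\|x\|\ge r$, some $v_x\in K_n$ satisfies $\|v_x\|<r$ and $\langle T(x),v_x-g(x)\rangle\in-\operatorname{int}C(x)$.

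Theorem 5.2 of [4] is the analogue for (SVICP).

Related work obtains compactness in other ways. The KKM arguments of Huang and Li [6, 11] use coercivity of Karamardian's type [8], which excludes solutions outside a compact set. László [10] treats vector equilibrium problems either under such a condition or with semicontinuity in the weak topology of a reflexive space. Carbone and Zabreiko [2] study the scalar problem in Hilbert space by a change of variables and by the Skrypnik degree.

Here the compactness comes from $g$. Under (H1), in a reflexive space, $g$ maps bounded sets to relatively compact sets. We show that a weaker property of $g$ can replace all weak continuity of $T$ and $C$. The results are as follows, with $T$ pointwise continuous and $W$ closed.

1. Theorem 4.1 solves (WVICP) on an arbitrary closed convex cone of an arbitrary Banach space. It assumes (H2), or a weaker sign condition if $g$ is continuous, and a coercivity inequality on one sphere. The mappings $g$ and $x\mapsto v_x$ are assumed condensing.

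2. The hypothesis on $x\mapsto v_x$ is absent from [4], but it cannot be omitted. The proof in [4] applies the closedness of $W$ to a sequence that converges only weakly. Example 4.1 satisfies (H1)–(H4) with $Y=\mathbb R^2$ and has no solution. Theorem 4.2 restores the assertion when the $v_x$ lie in a compact set, or when $W$ is closed along weakly convergent sequences.

3. Theorems 4.3 and 4.4 keep the sign condition and use no coercivity. The first locates a solution in every bounded open set on which a continuous condensing $g$ has nonzero index. The second determines exactly which nonexpansive $g$ guarantee solvability in uniformly convex and uniformly smooth spaces.

Section 5 gives the corresponding existence theorems for (SVICP) and a counterexample to [4, Theorem 5.2].

The main tool, Theorem 3.1, contains the Banach space case of Browder's theorem [1] and Sadovskii's theorem [16]. Earlier combinations of the two, such as [12, 13], assume that the whole set-valued mapping is condensing. That does not suit our problem, where the values are sets such as open half-spaces.

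## 1 Preliminaries

Topological terms refer to norm topologies unless we say otherwise. A set-valued mapping $P$ is *closed* if its graph is closed. It has *open lower sections* if each $P^{-1}(y)=\{x:y\in P(x)\}$ is open in the domain. We write $\operatorname{Co}$ for the convex hull and $\operatorname{Fix}(g)$ for the fixed point set of $g$.

Let $\alpha$ be the Kuratowski measure of noncompactness (see [3]). It is monotone, vanishes exactly on relatively compact sets, and is unchanged on passing to the closed convex hull. Also $\alpha(A\cup B)=\max\{\alpha(A),\alpha(B)\}$, and the closed $\delta$-neighbourhood of $A$ has measure at most $\alpha(A)+2\delta$.

**Definition 1.1** A mapping $f:M\subseteq X\to X$, not necessarily continuous, is *condensing* if, for every bounded $A\subseteq M$, the set $f(A)$ is bounded and $\alpha(f(A))\le\alpha(A)$, with strict inequality when $\alpha(A)>0$.

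In particular, every mapping with relatively compact range is condensing.

**Definition 1.2** $T$ is *pointwise continuous* if $x\mapsto\langle T(x),u\rangle$ is continuous for every $u\in X$. A mapping is *strongly continuous* if it sends each sequence converging weakly to $x$ to a sequence converging in norm to the image of $x$.

**Definition 1.3** [7] $K$ is a *Galerkin cone*, written $K(K_n)$, if it is the closure of the union of an increasing sequence of locally compact closed convex subcones $K_n$.

**Definition 1.4** A point $a\in X$ is *attached* to a set $M\subseteq X$ if $(1-t)a+ty\in M$ for all $y\in M$ and $t\in(0,1]$.

Every point of a convex set is attached to it, and so is every boundary point of an open convex set.

**Theorem 1.1** (Browder [1]) Let $D\subseteq X$ be nonempty, compact and convex. If $P:D\to2^D$ has nonempty convex values and open lower sections, then $x\in P(x)$ for some $x$.

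**Theorem 1.2** (Nussbaum [14]) Let $\Omega$ be bounded and open in $K$, with relative boundary $\partial\Omega$. Each continuous condensing $g:\overline\Omega\to K$ without fixed points on $\partial\Omega$ has an integer index $i_K(g,\Omega)$. If the index is nonzero, then $g$ has a fixed point in $\Omega$. Two such mappings have the same index if none of their convex combinations has a fixed point on $\partial\Omega$.

For nonexpansive $g:K\to K$, $y\in K$ and $t\in(0,1]$, let $R_t(y)$ be the unique solution in $K$ of $x=(1-t)g(x)+ty$. It is continuous in $t$ and nonexpansive in $y$.

**Theorem 1.3** Let $g:K\to K$ be nonexpansive.

(i) (Reich [15]) If $X$ is uniformly smooth and $\operatorname{Fix}(g)\neq\emptyset$, then for each $y\in K$, $R_t(y)$ converges to a fixed point of $g$ as $t\to0$.

(ii) (Browder; see [5]) If $X$ is uniformly convex, then $\operatorname{Fix}(g)$ is closed and convex. It is nonempty if $x_n-g(x_n)\to0$ for some bounded sequence $\{x_n\}\subseteq K$.

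**Theorem 1.4** (Klee [9]) Every noncompact closed convex subset of $X$ contains a closed subset homeomorphic to $[0,\infty)$.

## 2 Relationship Between (VICP) and Set-valued Mappings

For $u:K\to K$ and $x\in K$, define
$$P_u(x)=\{y\in K:\langle T(x),y-u(x)\rangle\in-\operatorname{int}C(x)\},$$
$$Q(x)=\{y\in K:\langle T(x),y-g(x)\rangle\notin C(x)\}.$$
Thus $x$ solves (WVVI) exactly when $P_g(x)=\emptyset$, and it solves (SVVI) exactly when $Q(x)=\emptyset$.

**Proposition 2.1** [4, Propositions 2.1 and 2.2] Every solution of (WVVI) solves (WVICP), and every solution of (SVVI) solves (SVICP).

**Proof** Take $y=0$ and $y=z+g(x)$ with $z\in K$. In the strong case, use also $z=g(x)$ and the pointedness of $C(x)$. □

**Proposition 2.2** (i) $P_u(x)$ is convex, and each $a\in K$ with $\langle T(x),u(x)-a\rangle\in C(x)$ is attached to it. The point $g(x)$ is attached to $Q(x)$.

(ii) Let $T$ be pointwise continuous. If $u$ is continuous and $W$ is closed, then the graph of $P_u$ is open in $K\times K$. If $g$ is continuous and $C$ is closed, the same holds for $Q$.

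(iii) A point attached to $M$ is attached to $\operatorname{Co}M$. If $N:K\to2^K$ has open lower sections, then so does $x\mapsto\operatorname{Co}N(x)$.

**Proof** (i) Convexity is clear. For $y\in P_u(x)$ and $t\in(0,1]$,
$$\langle T(x),(1-t)a+ty-u(x)\rangle\in-C(x)-\operatorname{int}C(x)\subseteq-\operatorname{int}C(x).$$
The claim about $Q$ holds because $Y\setminus C(x)$ is invariant under multiplication by $t>0$.

(ii) If $x_n\to x$, then $\sup_n\|T(x_n)\|<\infty$ by the uniform boundedness principle. Hence $(x,z)\mapsto\langle T(x),z\rangle$ is jointly continuous, and the complements of the two graphs are closed.

(iii) Let $y=\sum\lambda_iy_i$ be a convex combination. The identity $(1-t)a+ty=\sum\lambda_i((1-t)a+ty_i)$ gives the first claim. If all $y_i\in N(x)$, then $y\in\operatorname{Co}N(x')$ for every $x'$ in the neighbourhood $\bigcap_iN^{-1}(y_i)$ of $x$. □

The next proposition puts condition (iii) of [4, Theorems 5.1 and 5.2] in a shorter form.

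**Proposition 2.3** The condition
$$x\notin\operatorname{Co}Q(x),\quad\forall x\in K\tag{2.1}$$
holds if and only if there is $h:K\times K\to Y$ such that, for all $x,y\in K$:

(a) $h(x,x)\in C(x)$;

(b) $h(x,y)\in C(x)$ implies $\langle T(x),y-g(x)\rangle-h(x,y)\in C(x)$;

(c) $\{z\in K:h(x,z)\notin C(x)\}$ is convex.

**Proof** Given $h$, the set in (c) contains $Q(x)$ by (b) and omits $x$ by (a). Conversely, choose $e(x)\in\operatorname{int}C(x)$. Put $h(x,y)=-e(x)$ if $y\in\operatorname{Co}Q(x)$, and $h(x,y)=0$ otherwise. □

## 3 Fixed Points and Empty Values

**Theorem 3.1** Let $D\subseteq X$ be nonempty, closed and convex. Assume that

(i) $P:D\to2^D$ has nonempty convex values and open lower sections;

(ii) $f:D\to D$ is condensing and $f(D)$ is bounded;

(iii) $f(x)$ is attached to $P(x)$ for every $x\in D$.

Then $P$ has a fixed point.

**Proof** We perturb $f$ so that it becomes a selection of $P$ on a compact convex invariant set. Step (I) locates such sets before the perturbation is chosen.

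(I) Let $\mathcal A_n$ be the family of compact sets $A\subseteq D$ such that
$$\operatorname{dist}(a,\operatorname{Co}f(A))\le1/n,\quad\forall a\in A.$$
Let $Z_n$ be the closure of the union of $\mathcal A_n$. The sets $Z_n$ decrease. Put $Z=\bigcap_nZ_n$.

We claim that every sequence with $z_n\in Z_n$ has a convergent subsequence. Choose $A_n\in\mathcal A_n$ with $\operatorname{dist}(z_n,A_n)<1/n$, and put $M=\bigcup_nA_n$. This set is bounded by (ii). Since each $A_n$ is compact, for every $m$ we have
$$\alpha(M)=\alpha\Big(\bigcup_{n\ge m}A_n\Big)\le\alpha(f(M))+\frac2m.$$
Thus $\alpha(M)\le\alpha(f(M))$, so $\alpha(M)=0$, and the claim follows.

The limit of such a subsequence lies in $Z$. Hence $Z$ is compact. Moreover, every relatively open $U\supseteq Z$ contains some $Z_n$, for otherwise points $z_n\in Z_n\setminus U$ would cluster in $Z\setminus U$.

(II) Choose $y_1,\dots,y_k\in D$, $k\geq1$, with $Z\subseteq U:=\bigcup_iP^{-1}(y_i)$, and then $n$ with $Z_n\subseteq U$. For $x\in U$, select $y(x)\in P(x)\cap\{y_1,\dots,y_k\}$. Elsewhere put $y(x)=y_1$. Fix $t\in(0,1)$ such that $t\|y_i-f(x)\|\le1/n$ for all $i$ and $x$, and set
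$$f_t(x)=(1-t)f(x)+ty(x).$$
Then $\|f_t-f\|\le1/n$ on $D$, and $f_t(x)\in P(x)$ for $x\in U$ by (iii).

We now use the invariant set argument familiar from Sadovskii's theorem. Let $B$ be the smallest closed convex subset of $D$ that contains $y_1$ and satisfies $f_t(B)\subseteq B$. By minimality,
$$B=\overline{\operatorname{Co}}(\{y_1\}\cup f_t(B))\subseteq\overline{\operatorname{Co}}(\{y_1,\dots,y_k\}\cup f(B)).$$
So $B$ is bounded and $\alpha(B)\le\alpha(f(B))$, which makes $B$ compact. By Zorn's lemma, $B$ contains a minimal nonempty compact convex set $A$ with $f_t(A)\subseteq A$. Minimality gives $A=\overline{\operatorname{Co}}f_t(A)$. Hence $A\in\mathcal A_n$, and so $A\subseteq U$.

(III) For $x\in A$ we have $f_t(x)\in P(x)\cap A$. Theorem 1.1, applied on $A$ to $x\mapsto P(x)\cap A$, gives a fixed point. □

**Remark 3.1** For compact $D$, any selection of $P$ serves as $f$, and we recover Theorem 1.1. If a continuous condensing $f$ had no fixed point in a bounded $D$, then $P(x)=\{y\in D:\|y-f(x)\|<\|x-f(x)\|\}$ would contradict Theorem 3.1. This is Sadovskii's theorem.

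**Theorem 3.2** Let $D\subseteq K$ be closed and convex with $0\in D$, and let $r>0$. Assume that

(i) $P:D\cap D_r\to2^D$ has convex values and open lower sections, and $x\notin P(x)$ for all $x$;

(ii) $f:D\cap D_r\to D$ is condensing, and $f(x)$ is attached to $P(x)$ for all $x$;

(iii) $\|f(x)\|<r$ for $x\in D\cap S_r$.

Then $P(\bar x)=\emptyset$ for some $\bar x\in D\cap D_r$.

**Proof** Suppose that all values are nonempty. Let $\rho(x)=rx/\max\{r,\|x\|\}$. Since $\rho(A)\subseteq\operatorname{Co}(\{0\}\cup A)$, the mapping $f\circ\rho:D\to D$ is condensing, and its range is bounded. For $x\in D$, put
$$P'(x)=\begin{cases}P(x),&\|x\|<r,\\ \{y\in P(\rho(x)):\|y\|<r\},&\|x\|\ge r.\end{cases}$$
The values are convex. By (ii) and (iii), they are nonempty and $f(\rho(x))$ is attached to $P'(x)$. The lower section at $y$ is $D\cap\rho^{-1}(P^{-1}(y))$ if $\|y\|<r$, and $\{x\in P^{-1}(y):\|x\|<r\}$ otherwise. Both sets are open in $D$.

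Theorem 3.1 gives $x\in P'(x)$. Then $\|x\|<r$ and $x\in P(x)$, contrary to (i). □

**Theorem 3.3** Let $K(K_n)$ be a Galerkin cone and $r>0$. Assume that

(i) $N:K\to2^K$ has an open graph in $K\times K$;

(ii) for $x\in D_r$, $g(x)$ is attached to $N(x)$ and $x\notin\operatorname{Co}N(x)$;

(iii) $v:S_r\cap\bigcup_nK_n\to K$ maps each $S_r\cap K_n$ into $K_n$, and for all $x$ in its domain $\|v(x)\|<r$ and $v(x)$ is attached to $\operatorname{Co}N(x)$.

Then $N(\bar x)=\emptyset$ for some $\bar x\in D_r$ in each of the following cases:

(a) $g(D_r)$ and the range of $v$ are relatively compact;

(b) $X$ is reflexive and $\{x\in D_r:y\notin N(x)\}$ is weakly sequentially closed for every $y\in K$.

**Proof** Suppose that $N(x)\ne\emptyset$ on $D_r$. It suffices to find $m$, a closed convex set $D\subseteq K_m$ containing $0$ and $v(S_r\cap K_m)$, and a finite set $E\subseteq D$ such that
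$$N(x)\cap E\ne\emptyset,\quad\forall x\in D\cap D_r.\tag{3.1}$$
Indeed, choose $f(x)\in N(x)\cap E$ for $\|x\|<r$, and put $f(x)=v(x)$ for $\|x\|=r$. The range of $f$ is bounded in $K_m$, hence relatively compact. Theorem 3.2, applied to $P(x)=D\cap\operatorname{Co}N(x)$, then contradicts (3.1).

(a) Let $Z$ be the closed convex hull of $\{0\}$, $g(D_r)$ and the range of $v$. It is compact. Choose $y_1,\dots,y_k\in K$ with $Z\cap D_r\subseteq U:=\bigcup_iN^{-1}(y_i)$. For small $t\in(0,1)$, the compact convex set
$$A=Z+t\operatorname{Co}\{0,y_1,\dots,y_k\}\subseteq K$$
satisfies $A\cap D_r\subseteq U$. So for each $a\in A\cap D_r$, some point $e_a=(1-t)g(a)+ty_i$ lies in $N(a)\cap A$.

By (i), there is $\delta_a>0$ such that $y\in N(x)$ whenever $x,y\in K$, $\|x-a\|<\delta_a$ and $\|y-e_a\|<\delta_a$. Finitely many open balls $B(a_j,\delta_{a_j})$ cover $A\cap D_r$. Choose $0<\delta<\min_j\delta_{a_j}$ so small that they cover $\{x\in D_r:\operatorname{dist}(x,A)\le\delta\}$. By density, some $K_m$ contains points $e'_j$ with $\|e'_j-e_{a_j}\|<\delta$ for all $j$. Take $E=\{e'_j\}$ and $D=\{x\in K_m:\operatorname{dist}(x,A)\le\delta\}$.

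(b) The sets $\{x\in D_r:y\notin N(x)\}$, $y\in\bigcup_nK_n$, are weakly compact by the Eberlein–Šmulian theorem. Their intersection is empty, because each $N(x)$ is nonempty and open in $K$. So a finite subfamily, indexed by some $E\subseteq K_m$, has empty intersection. Take $D=K_m$. □

**Theorem 3.4** Let $P:K\to2^K$ have convex values and open lower sections. Assume that $g$ is continuous and that, for every $x\in K$, $g(x)$ is attached to $P(x)$ and $x\notin P(x)$. Then $P(\bar x)=\emptyset$ for some $\bar x\in Z$ in each of the following cases:

(a) $g$ is condensing, $i_K(g,\Omega)$ is defined and nonzero, and $Z=\operatorname{Fix}(g)\cap\Omega$;

(b) $X$ is uniformly smooth, $g$ is nonexpansive, and $Z=\operatorname{Fix}(g)$ is nonempty and compact.

**Proof** In case (a), a sequence in $\overline\Omega$ with $x_n-g(x_n)\to0$ satisfies $\alpha(\{x_n\})=\alpha(\{g(x_n)\})$. Therefore
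$$\text{every such sequence has a subsequence converging to a point of }Z.\tag{3.2}$$
Thus $Z$ is nonempty and compact in both cases.

Suppose that $P(x)\ne\emptyset$ on $Z$. Finitely many sets $P^{-1}(y_i)$ cover $Z$, and hence cover $V=\{x\in K:\operatorname{dist}(x,Z)\le\delta\}$ for some $\delta>0$. Let $\Delta=\operatorname{Co}\{y_i\}$. A partition of unity subordinate to these sets and $K\setminus V$ gives a continuous $\varphi:K\to\Delta$ with $\varphi(x)\in P(x)$ on $V$. For $t\in(0,1]$, put $g_t=(1-t)g+t\varphi$. Then $g_t(x)\in P(x)$ on $V$, so $g_t$ has no fixed point in $V$. We contradict this in each case.

(a) By (3.2), $\|x-g(x)\|$ is bounded away from zero on $\overline\Omega\setminus V$ and on $\partial\Omega$. Also $g_t\to g$ uniformly on $\overline\Omega$, and $g_t$ is condensing. By Theorem 1.2, for small $t$ the mapping $g_t$ has a fixed point in $\Omega$, and this point lies in $V$.

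(b) The functions $y\mapsto\operatorname{dist}(R_t(y),Z)$ are $1$-Lipschitz. By Theorem 1.3(i) they tend to $0$ pointwise, hence uniformly on $\Delta$. Fix $t$ with $R_t(\Delta)\subseteq V$. Brouwer's theorem gives $y=\varphi(R_t(y))$ for some $y\in\Delta$. Then $R_t(y)\in V$ is a fixed point of $g_t$. □

## 4 Solutions of (WVICP)

**Theorem 4.1** Let $K$ be a closed convex cone of a Banach space $X$, and let $r>0$. Assume that

(i) $T$ is pointwise continuous and $g$ is condensing;

(ii) one of the following holds:

- (a) $g$ is continuous and $\langle T(x),x-g(x)\rangle\notin-\operatorname{int}C(x)$ for all $x\in D_r$;
- (b) $\langle T(x),x-g(x)\rangle\in C(x)$ for all $x\in D_r$;

(iii) $W$ is closed;

(iv) there is a condensing mapping $v:S_r\to K$ such that
$$\|v(x)\|<r,\qquad\langle T(x),v(x)-g(x)\rangle\in-C(x)\tag{4.1}$$
for all $x\in S_r$.

Then (WVVI) and (WVICP) have a common solution $\bar x$ with $\|\bar x\|\le r$.

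**Proof** Put $u=g$ in case (a), and let $u$ be the identity in case (b). In both cases $u$ is continuous, and
$$x\notin P_u(x),\qquad\langle T(x),u(x)-g(x)\rangle\in C(x),\quad\forall x\in D_r.\tag{4.2}$$
Define $f=g$ on $D_r\setminus S_r$ and $f=v$ on $S_r$. For $A\subseteq D_r$,
$$\alpha(f(A))=\max\{\alpha(g(A\setminus S_r)),\alpha(v(A\cap S_r))\}.$$
Each term is zero or smaller than $\alpha(A)$, so $f$ is condensing.

By (4.1) and (4.2), $\langle T(x),u(x)-f(x)\rangle\in C(x)$ on $D_r$. Proposition 2.2 shows that Theorem 3.2 applies with $D=K$ and $P=P_u$. Hence $P_u(\bar x)=\emptyset$ for some $\bar x\in D_r$. By (4.2), $P_g(\bar x)\subseteq P_u(\bar x)$. So $\bar x$ solves (WVVI), and it solves (WVICP) by Proposition 2.1. □

**Corollary 4.1** Assume (i)–(iii) of Theorem 4.1. Then (WVICP) has a solution in $D_r$ if either

(a) $\|g(x)\|<r$ on $S_r$; or

(b) some $v_0\in K$ with $\|v_0\|<r$ satisfies $\langle T(x),v_0-g(x)\rangle\in-C(x)$ on $S_r$.

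**Proof** Take $v=g$ or $v\equiv v_0$. □

**Remark 4.1** If $K$ is locally compact, every continuous $g$ and every bounded $v$ is condensing, so Theorem 4.1 contains [4, Theorem 4.1]. For a nonreflexive instance, let $K$ be the positive cone of $\ell^1$, $b\in K$ and $g(x)=\frac12(x+x\wedge b)$. The order interval $[0,b]$ is compact, so $g$ is condensing. Also $\|g(x)\|<r$ on $S_r$ when $r>\|b\|$. Thus (WVICP) is solvable whenever $T$ is pointwise continuous, $W$ is closed and $\langle T(x),(x-b)^+\rangle\notin-\operatorname{int}C(x)$ on $K$.

On a Galerkin cone, the boundary condition may be imposed on the subcones alone.

**Theorem 4.2** Let $K(K_n)$ be a Galerkin cone of a Banach space and let $T$ be pointwise continuous. Assume (ii)(a) and (iii) of Theorem 4.1. Let $v:S_r\cap\bigcup_nK_n\to K$ map each $S_r\cap K_n$ into $K_n$ and satisfy (4.1). Then (WVICP) has a solution in $D_r$ in each of the following cases:

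(a) $g(D_r)$ and the range of $v$ are relatively compact;

(b) $X$ is reflexive, $T$ and $g$ are strongly continuous, and the graph of $W$ is sequentially closed for the weak topology of $X$ and the norm topology of $Y$.

**Proof** By Proposition 2.2, $N=P_g$ satisfies (i)–(iii) of Theorem 3.3. In case (b), $x\mapsto\langle T(x),y-g(x)\rangle$ is strongly continuous, so $\{x\in D_r:y\notin P_g(x)\}$ is weakly sequentially closed. Apply Theorem 3.3 and Proposition 2.1. □

Condition (H4) supplies a mapping $v$ as in the first part of this theorem: discard finitely many subcones and choose $v_x$ in the first $K_n$ containing $x$. Case (b) is essentially what the argument of [4] establishes, and it covers a constant cone $C$. The next example shows that (H1)–(H4) alone do not suffice.

**Example 4.1** Let $X=\mathbb R\times\ell^2$ with the Hilbert norm, $Y=\mathbb R^2$ and $K=\{(s,w):\|w\|\le s\}$. A dot denotes the inner product of $\ell^2$. Put $c=(c_k)=(2^{-k-1})_{k\ge1}$ and $Aw=(c_kw_k)_{k\ge1}$. Then $\|c\|<\frac12$, $A$ is compact and injective, and $c\notin A(\ell^2)$.

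Let $\pi_n$ be the projection of $\ell^2$ onto the first $n$ coordinates, and put
$$c^{(n)}=c-\pi_nc,\qquad K_n=\{(s,w)\in K:w-\pi_nw=sc^{(n)}\}.$$
These cones are closed, finite-dimensional and increasing. If $\|w\|<s$, then $(s,\pi_nw+sc^{(n)})$ lies in $K_n$ for large $n$ and tends to $(s,w)$. So $K(K_n)$ is a Galerkin cone.

For $x=(s,w)\in K$ and $u=(s',w')\in X$, define
$$g(x)=(1+2s,0),\qquad L_xu=w'+\frac{s'}{1+s}\,w,\qquad\langle T(x),u\rangle=(Aw\cdot L_xu,\ c\cdot L_xu),$$
$$\psi_1=\max\{0,1-\|w\|\},\qquad\psi_2=2\psi_1+\frac{Aw\cdot w}{1+\|w\|},$$
$$C(x)=\{(a,b):a+\psi_1b\ge0,\ a+\psi_2b\ge0\}.$$
The $\psi_i$ are continuous in $x$ and $0\le\psi_1<\psi_2$. Hence $C(x)$ is pointed with nonempty interior, and (H3) holds. Compactness of $A$ gives (H1). Since $L_x(x-g(x))=0$, (H2) holds. With $h_i=Aw+\psi_ic$, we have
$$\langle T(x),u\rangle\in\operatorname{int}C(x)\iff h_i\cdot L_xu>0\ \text{ for }i=1,2.\tag{4.3}$$

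We check (H4) with $r=15$. Let $x\in K_n$ and $\|x\|\ge15$.

If $\|w\|\ge1$, take $v_x=0$. Then $L_xg(x)=\frac{1+2s}{1+s}w$, while
$$h_1\cdot w=Aw\cdot w>0,\qquad h_2\cdot w=(Aw\cdot w)\Big(1+\frac{c\cdot w}{1+\|w\|}\Big)>0.$$

If $\|w\|<1$, then $s>14$ and $\kappa:=\frac{2s-5}{1+s}\in[1,2)$. For any $z\in\pi_n(\ell^2)$ with $\|z\|\le1$, the point
$$v_x=(6,\ \kappa\pi_nw+6c^{(n)}-z)\tag{4.4}$$
belongs to $K_n$, has norm less than $9$, and satisfies
$$L_x(g(x)-v_x)=z+(\kappa s-6)c^{(n)}.\tag{4.5}$$
For $k>n$, the $k$th coordinate of $h_i$ is $(sc_k+\psi_i)c_k>0$. So the choice $z=0$ gives (H4).

Nevertheless, no $x\in K$ solves (WVICP). The equation $Aw+\psi c=0$ forces $\psi=0$ and $w=0$, whereas $w=0$ gives $\psi_1=1$. Thus $0$ is not on the segment $[h_1,h_2]$, and some $\xi$ with $\|\xi\|\le1$ satisfies $h_i\cdot\xi<0$ for $i=1,2$. The point $y=(1+s,\xi-w)$ lies in $K$, and $L_xy=\xi$. By (4.3), $\langle T(x),y\rangle\in-\operatorname{int}C(x)$. This disproves [4, Theorem 4.2] as stated.

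The example also shows that $v$ cannot be merely bounded in Theorem 4.1. Indeed, (4.1) holds on all of $S_{15}$ with $v(x)=0$ for $\|w\|\ge1$ and $v(x)=(6,\kappa w+\xi)$ for $\|w\|<1$.

We now discard coercivity. Call $(Y,C,T)$ *admissible for $g$* if $T$ is pointwise continuous, $W$ is closed and $\langle T(x),x-g(x)\rangle\notin-\operatorname{int}C(x)$ for all $x\in K$.

**Theorem 4.3** Let $g$ be continuous and condensing, and let $(Y,C,T)$ be admissible for $g$. If $\Omega$ is bounded and open in $K$, and $i_K(g,\Omega)$ is defined and nonzero, then (WVICP) has a solution $\bar x\in\Omega$ with $g(\bar x)=\bar x$.

**Proof** By Proposition 2.2, Theorem 3.4(a) applies to $P_g$. Now use Proposition 2.1. □

In particular, $k$ disjoint sets of nonzero index give $k$ distinct solutions.

**Theorem 4.4** Let $X$ be uniformly convex and uniformly smooth, and let $g:K\to K$ be nonexpansive. The following are equivalent:

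(i) $\operatorname{Fix}(g)$ is nonempty and compact;

(ii) for every admissible $(Y,C,T)$, (WVICP) has a solution in $\operatorname{Fix}(g)$;

(iii) for every admissible $(Y,C,T)$, (WVICP) has a solution;

(iv) for $Y=\mathbb R$, $C(x)=[0,\infty)$ and every continuous $T:K\to X^*$ with $\langle T(x),x-g(x)\rangle\ge0$ on $K$, (WVICP) has a solution.

**Proof** Theorem 3.4(b), applied to $P_g$, gives (i)⇒(ii). The implications (ii)⇒(iii)⇒(iv) are immediate. Suppose that (i) fails. We construct an operator violating (iv). Put $F=\operatorname{Fix}(g)$ and
$$\Gamma(x)=\{g(x)+\tau(x-g(x)):\tau\ge0\}.$$
If $z\in\Gamma(x)$ is not on the segment $[g(x),x]$, then
$$\|g(z)-g(x)\|\le\|z-x\|<\|z-g(x)\|.\tag{4.6}$$

(I) There is a continuous $\sigma:[0,\infty)\to K$ with the following property: each $x_0\in K$ has a neighbourhood $U$ and a number $s_U\geq0$ such that $\sigma(s)\notin\Gamma(x)$ for all $x\in U$ and $s\ge s_U$.

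If $F$ is noncompact, Theorems 1.3(ii) and 1.4 give a homeomorphism $\sigma$ of $[0,\infty)$ onto a closed subset of $F$. By (4.6), $F\cap\Gamma(x)\subseteq[g(x),x]$. If the property failed, there would be $x_n\to x_0$ and $s_n\to\infty$ with $\sigma(s_n)\in[g(x_n),x_n]$. Then $\{\sigma(s_n)\}$ would have a convergent subsequence, which is impossible.

If $F=\emptyset$, put $\sigma(s)=R_{1/(2+s)}(0)$. For $z=\sigma(s)$ we have $g(z)=\mu z$ with $\mu=\frac{2+s}{1+s}>1$. By Theorem 1.3(ii), $\|\sigma(s)\|\to\infty$ as $s\to\infty$. Suppose that $z\in\Gamma(x)$ and $\|z\|>2\|g(x)\|+\|x\|$. Then (4.6) applies, and also $\|g(x)\|<\|z-g(x)\|$. So the convex function $\lambda\mapsto\|\lambda z-g(x)\|$ is larger at $1$ than at both $0$ and $\mu$, which is impossible. Since $2\|g(x)\|+\|x\|$ is locally bounded, the property follows.

(II) Combine the numbers $s_U$ by a partition of unity into a continuous function $s(x)$. At each $x$, $s(x)\ge s_U$ for at least one $U$ containing $x$. Hence $p(x)=\sigma(s(x))$ is continuous and $p(x)\notin\Gamma(x)$.

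Let $m(x)=g(x)+\tau(x)(x-g(x))$ be the unique point of $\Gamma(x)$ nearest to $p(x)$. The parameter $\tau(x)$ can be taken locally bounded. If $F=\emptyset$, this follows from $x\ne g(x)$ and $\|m(x)-g(x)\|\le2\|p(x)-g(x)\|$. If $F\ne\emptyset$, then $p(x)\in F$, so $\|g(x)-p(x)\|\le\|x-p(x)\|$, and convexity allows $\tau(x)\in[0,1]$.

Consequently, if $x_n\to x$, every subsequence of $\{m(x_n)\}$ has a further subsequence converging to a point of $\Gamma(x)$ nearest to $p(x)$. By uniqueness, $m$ is continuous.

(III) Let $J:X\to X^*$ be the derivative of $\frac12\|\cdot\|^2$, which is continuous. Put $T(x)=J(m(x)-p(x))$. The nearest point satisfies $\langle T(x),q-m(x)\rangle\ge0$ for all $q\in\Gamma(x)$. The choices $q=m(x)+x-g(x)$ and $q=g(x)$ give
$$\langle T(x),x-g(x)\rangle\ge0,\qquad\langle T(x),g(x)-p(x)\rangle\ge\|m(x)-p(x)\|^2>0.$$
A solution of (WVICP) would satisfy $\langle T(x),g(x)\rangle\le0\le\langle T(x),p(x)\rangle$, contradicting the second inequality. So (iv) fails. □

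## 5 Solutions of (SVICP)

**Theorem 5.1** Let $K$ be a closed convex cone of a Banach space $X$, and let $r>0$. Assume that

(i) $C$ is closed;

(ii) $T$ is pointwise continuous and $g$ is continuous;

(iii) condition (2.1) holds;

(iv) $g$ is condensing, and there is a condensing mapping $v:S_r\to K$ such that
$$\|v(x)\|<r,\qquad\langle T(x),v(x)-g(x)\rangle\notin C(x)\tag{5.1}$$
for all $x\in S_r$.

Then (SVICP) has a solution $\bar x$ with $\|\bar x\|<r$.

**Proof** Put $P(x)=\operatorname{Co}Q(x)$. By Proposition 2.2, $P$ has open lower sections and $g(x)$ is attached to $P(x)$. On $S_r$, the point $v(x)$ belongs to the convex set $P(x)$, so it is attached to it. The mapping $f$ from the proof of Theorem 4.1 is condensing. Theorem 3.2 gives $\bar x\in D_r$ with $Q(\bar x)=\emptyset$, and (5.1) excludes $\bar x\in S_r$. Apply Proposition 2.1. □

By Proposition 2.3, this contains [4, Theorem 5.1].

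**Theorem 5.2** Assume (i)–(iii) of Theorem 5.1.

(1) Let $K(K_n)$ be a Galerkin cone. Let $v:S_r\cap\bigcup_nK_n\to K$ map each $S_r\cap K_n$ into $K_n$ and satisfy (5.1). If (a) of Theorem 4.2 holds, or (b) of that theorem holds with $C$ in place of $W$, then (SVICP) has a solution in $D_r$.

(2) If $K$ is any closed convex cone and (a) or (b) of Theorem 3.4 holds, then (SVICP) has a solution in the set $Z$ defined there.

**Proof** For (1), Proposition 2.2 shows that $N=Q$ satisfies (i)–(iii) of Theorem 3.3. In case (b), weak sequential closedness follows as in Theorem 4.2. For (2), apply Theorem 3.4 to $P(x)=\operatorname{Co}Q(x)$. In each case we obtain $Q(\bar x)=\emptyset$, and Proposition 2.1 applies. □

Theorem 5.2 of [4] asserts solvability on a Galerkin cone of a reflexive space under (H1), closedness of $C$, condition (2.1), and (H4) with "$\notin C(x)$" in place of "$\in-\operatorname{int}C(x)$". These hypotheses are also insufficient.

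**Example 5.1** Keep $X$, $K$, $K_n$, $g$, $L_x$ and $h_1\ne0$ from Example 4.1. Let $Y=X$, and let $T(x)$ be the identity for every $x$, so that (H1) holds. For $x=(s,w)$ and $u=(s',w')$, put
$$\beta=\frac{\|h_1\|^2}{4(1+2s)},\qquad\ell_x(u)=h_1\cdot L_xu-\beta s',$$
$$C(x)=\Big\{u\in X:\ell_x(u)\ge\frac\beta2\operatorname{dist}(u,K)\Big\}.$$
Each $C(x)$ is a closed convex cone, and it is pointed because $K$ is. The mapping $C$ is closed. For every $y\in K$,
$$\frac\beta2\operatorname{dist}(y-g(x),K)\le\frac\beta2\|g(x)\|<\beta(1+s)=\ell_x(x-g(x)).$$
Taking $y=x$ shows that $x-g(x)\in\operatorname{int}C(x)$. Taking $y\in Q(x)$ gives $\ell_x(y)<\ell_x(x)$, so (2.1) holds.

Let $x\in K_n$ and $\|x\|\ge15$. We find $v_x\in K_n$ with $\|v_x\|<15$ and
$$h_1\cdot L_x(g(x)-v_x)\ge\tfrac12\|h_1\|^2.\tag{5.2}$$
If $\|w\|\ge1$, take $v_x=0$ and use $h_1=Aw$ and $Aw\cdot w\ge\|Aw\|^2$. If $\|w\|<1$, then $\|h_1\|\le1$, so we may take $z=\pi_nh_1$ in (4.4). Since
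$$\kappa s-6\ge\tfrac12(s+1)\ge\tfrac12(sc_k+\psi_1),$$
formula (4.5) gives
$$h_1\cdot L_x(g(x)-v_x)\ge\|\pi_nh_1\|^2+\tfrac12\sum_{k>n}(sc_k+\psi_1)^2c_k^2\ge\tfrac12\|h_1\|^2.$$
By (5.2),
$$\ell_x(v_x-g(x))\le-\tfrac12\|h_1\|^2+\beta(1+2s)<0,$$
so $\langle T(x),v_x-g(x)\rangle\notin C(x)$.

All hypotheses of [4, Theorem 5.2] therefore hold. But $\langle T(x),g(x)\rangle=(1+2s,0)\ne0$ for every $x\in K$, so (SVICP) has no solution.

## References

[1] Browder, F.E., The fixed point theory of multi-valued mappings in topological vector spaces, *Math. Ann.*, 1968, 177: 283–301.

[2] Carbone, A. and Zabreiko, P.P., Explicit and implicit complementarity problems in a Hilbert space, *Z. Anal. Anwend.*, 2003, 22(1): 33–42.

[3] Deimling, K., *Nonlinear Functional Analysis*, Berlin: Springer, 1985.

[4] Fu, J.Y. and Wang, S.H., Vector implicit complementarity problems on Galerkin cone, *Adv. Math. (China)*.

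[5] Goebel, K. and Kirk, W.A., *Topics in Metric Fixed Point Theory*, Cambridge: Cambridge Univ. Press, 1990.

[6] Huang, N.J. and Li, J., F-implicit complementarity problems in Banach spaces, *Z. Anal. Anwend.*, 2004, 23(2): 293–302.

[7] Isac, G. and Goeleven, D., Existence theorems for the implicit complementarity problem, *Internat. J. Math. Math. Sci.*, 1993, 16(1): 67–74.

[8] Karamardian, S., Generalized complementarity problem, *J. Optim. Theory Appl.*, 1971, 8: 161–168.

[9] Klee, V.L., Some topological properties of convex sets, *Trans. Amer. Math. Soc.*, 1955, 78: 30–45.

[10] László, S., Vector equilibrium problems on dense sets, arXiv:1502.00174, 2015.

[11] Li, J. and Huang, N.J., Vector F-implicit complementarity problems in Banach spaces, *Appl. Math. Lett.*, 2006, 19: 464–471.

[12] Lin, L.J., Yu, Z.T., Ansari, Q.H. and Lai, L.P., Fixed point and maximal element theorems with applications to abstract economies and minimax inequalities, *J. Math. Anal. Appl.*, 2003, 284: 656–671.

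[13] Mehta, G., Tan, K.K. and Yuan, X.Z., Fixed points, maximal elements and equilibria of generalized games, *Nonlinear Anal.*, 1997, 28: 689–699.

[14] Nussbaum, R.D., The fixed point index for local condensing maps, *Ann. Mat. Pura Appl.*, 1971, 89: 217–258.

[15] Reich, S., Strong convergence theorems for resolvents of accretive operators in Banach spaces, *J. Math. Anal. Appl.*, 1980, 75: 287–292.

[16] Sadovskii, B.N., A fixed-point principle, *Funct. Anal. Appl.*, 1967, 1: 151–153.
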